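\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{teo}{Theorem}
\newtheorem{corollary}[teo]{Corollary}
\newtheorem{lemma}[teo]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Gen}{\mathcal{L}}
\newcommand{\1}{\mathbf{1}}

\title{What one sensor can learn from the oscillations of a randomized algorithm for relative localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the gossip algorithm for relative localization analyzed by Ravazzi, Frasca, Tempo and Ishii, each sensor averages its own oscillating estimates. We ask what information the average discards. Suppose that the graph is connected, that the measurements are not exactly consistent, and that the gain $\gamma\in(0,1)$ differs from $1/2$. We prove that the stationary law of the successive values of any one sensor determines the graph, all activation probabilities, all least-squares residuals, and the gain. No clock, identifier or injected signal is used, and the values may be observed in Gaussian noise. However, on $N$ nodes, moments of order proportional to $N$ can be necessary.

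At the boundary gain $\gamma=1$, with exact measurements, the dynamics becomes the interchange process. Benjamini, Kozma, Lov\'asz, Romik and Tardos asked what this process reveals when it is watched at one node in continuous time. We show that it determines almost every graph, and every connected bipartite graph up to edges between twins, but that it does not determine the five-cycle.
\end{abstract}

\section{Introduction}

In relative localization, the nodes of a graph estimate their positions from noisy measurements of the differences along the edges. Ravazzi, Frasca, Tempo and Ishii~\cite{RFTI} analyzed a gossip algorithm for this task. At each step a random edge is activated, and its endpoints correct their estimates by a fraction $\gamma$ of the discrepancy with the measurement. Noisy measurements cannot all be satisfied around a cycle, so the estimates never settle. Each sensor therefore averages the values it has taken at its own updates. This average needs no common clock and converges to the sensor's least-squares position.

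In this paper, we ask what else is contained in the list of values being averaged. The list is a single real sequence. It does not say when an update took place, with which neighbor, or how many updates occurred elsewhere in the meantime. We show that, for inconsistent measurements and $\gamma\neq1/2$, its statistics nevertheless determine the entire network.

\subsection{State of the art}
The works~\cite{RFTI,RFTI2} treat the oscillations as a disturbance to be averaged out. In network identification, measurements at a few nodes of a deterministic network are known to give spectral information about the graph~\cite{MH}. If the graph is known, its weights can be identified under a coloring condition on the accessible nodes~\cite{WTC}. Intrinsic noise has been used to identify linear time-invariant networks~\cite{HYG} and to reconstruct the observed portion of a larger network~\cite{MS}. Influence matrices of gossip opinion dynamics are estimated from partial observations in~\cite{RHLD}, by methods for vector autoregressions. The privacy attacks of~\cite{ECB} recover the values of distant nodes, assuming that the graph is known.

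The closest question is that of Benjamini, Kozma, Lov\'asz, Romik and Tardos~\cite{BKLRT}, who observe the returns of a random walk to one node. They recover part of the spectrum, and they exhibit different trees with the same return law. In their final section they ask what can be recovered from the interchange process observed at one node, and whether it reveals more than a single walk. We are not aware of an earlier answer.

\subsection{Contribution}
For $\gamma\ne1/2$ and inconsistent measurements, we characterize exactly when two networks produce the same stationary sequence at one sensor (Theorem~\ref{thm:main}). The number of nodes need not be known, and no genericity is assumed: the graph may be highly symmetric, and the only inconsistency may lie far from the observer. The difficulty is that a sensor perturbs a neighbor whenever it reads it, and cannot count the hidden updates. We consider runs of $k$ consecutive exchanges with one neighbor and extrapolate their statistics to $k=0$. This yields the statistics that would be seen by reading the neighbor without disturbing it, and the argument can then be repeated.

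We also show that no method based on moments of bounded order, and in particular no method based on autocovariances, identifies all networks (Theorem~\ref{thm:moments}). Finally, we treat the boundary gain $\gamma=1$. There identification can fail, but it succeeds for almost every graph and it separates all trees (Theorem~\ref{thm:swap}). Thus the interchange process does reveal more than a single walk.

\subsection{Organization of the paper}
Section~\ref{sect:problem} sets up the identification problem, and Section~\ref{sect:results} describes the algorithm and states the results. Sections~\ref{sect:ident}, \ref{sect:moments} and~\ref{sect:swap} contain the proofs. The last section lists what remains open.

\section{The problem of identification from one sensor}\label{sect:problem}
A \emph{network} $\Net=(G,o,p,b,\gamma)$ consists of:
\begin{itemize}
\item a simple connected graph $G=(V,E)$ with $N\ge2$ nodes and a root $o$, the observer;
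\item activation probabilities $p_e>0$, $e\in E$, with sum one;
\item real measurements $b_{uv}=-b_{vu}$ on the edges;
\item a gain $\gamma\in(0,1)$.
\end{itemize}
The measurements are taken once, and we regard them as fixed. In~\cite{RFTI}, $p$ is uniform.

Let $H=\{x\in\R^V:\1^\top x=0\}$. The least-squares solution $x^\star$ is the minimizer in $H$ of $\sum_{\{u,v\}\in E}p_{uv}(b_{uv}-x_u+x_v)^2$, and the \emph{residuals} are
\[
r_{uv}=b_{uv}-x^\star_u+x^\star_v .
\]
We call the network \emph{nondegenerate} if $\gamma\neq1/2$ and $r\ne0$. The second condition holds almost surely if $G$ contains a cycle and the measurement noise has a density.

Two networks $\Net,\Net'$ are \emph{equivalent} if $\gamma=\gamma'$, the two roots have the same least-squares position, and some isomorphism $(G,o)\to(G',o')$ carries $p$ to $p'$ and $r$ to $r'$. The problem is whether the observer can determine the network up to equivalence.

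\section{Algorithm description and main results}\label{sect:results}
Orient each edge $e=\{u,v\}$ arbitrarily. Put $b_e=b_{uv}$ and $a_e=\delta_u-\delta_v$, where $\delta_u$ is a vector of the canonical basis. The algorithm of~\cite{RFTI} is
\begin{equation}\label{eq:dyn}
x(k+1)=F_{\theta(k)}(x(k)),\qquad F_e(x)=x+\gamma(b_e-a_e^\top x)a_e,
\end{equation}
where $x(0)=0$ and the edges $\theta(k)$ are i.i.d.\ with law $p$.

Let $y_j$ be the value of $x_o$ after the $j$th update that involves $o$. The smoothed estimate of~\cite{RFTI} is the arithmetic mean of these values. By Lemma~\ref{lem:stat} below, $(y_{n+j})_{j\geq0}$ converges in law as $n\to\infty$ to a bounded stationary sequence $(Y_j)_{j\ge0}$, which we call the \emph{record} of the network.

\begin{teo}[Identifiability]\label{thm:main}
Let $\Net$ be a nondegenerate network and let $\Net'$ be any network. Their records have the same law if and only if $\Net$ and $\Net'$ are equivalent.
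\end{teo}

Thus the law of the record reveals every edge and every residual. It does not reveal the least-squares positions of the other sensors, apart from their sum.

The proof uses exact coincidences between real numbers. The next two statements show that the conclusion does not depend on exact observations.

\begin{corollary}[Lost and noisy values]\label{cor:noise}
Fix $\varepsilon\in(0,1]$. Keep each term of the record independently with probability $\varepsilon$, without marking the gaps, and add i.i.d.\ centered Gaussian noise to the terms kept. If a nondegenerate network and another network give sequences with the same law, possibly with different noise variances, then they are equivalent.
\end{corollary}

\begin{corollary}[Almost sure identification from one run]\label{cor:run}
There is one sequence of estimators, based on $y_1,\dots,y_{2n}$, with the following property for every nondegenerate network. Almost surely, the estimated rooted graph is isomorphic to $(G,o)$ for all large $n$, and under suitable isomorphisms the estimates of $p$, $r$ and $\gamma$ converge to the true values. It is enough to know each $y_j$ within an error $j^{-1/2}$.
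\end{corollary}

The next result concerns the statistics that identification requires. Let $m(N)$ be the least $m$ such that the moments $\Exp[Y_{j_1}\cdots Y_{j_\ell}]$, with $\ell\le m$ and arbitrary indices, separate all inequivalent nondegenerate networks with at most $N$ nodes.

\begin{teo}[Order of the moments]\label{thm:moments}
The number $m(N)$ is finite. There is a constant $c>0$ such that $m(N)\ge cN$ for all large $N$. For every gain $\gamma\ne1/2$, the lower bound is witnessed by two non-isomorphic graphs with uniform activation probabilities.
\end{teo}

Finally, consider the boundary gain $\gamma=1$ with $r=0$. An update then exchanges two entries of $x-x^\star$. If the entries are distinct, they act as labels, and~\eqref{eq:dyn} is the \emph{interchange process}. As in~\cite{BKLRT}, we let the edges ring at rate one and observe the label at $o$ in continuous time. We start from a uniformly random labeling by $1,\dots,N$. Two connected rooted graphs are \emph{indistinguishable} if the observed processes have the same law.

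Let $G^\circ$ be the spanning subgraph formed by the edges whose endpoints are at different distances from $o$. Two nodes other than $o$ are \emph{twins} if they have the same neighbors.

\begin{teo}[Unit gain]\label{thm:swap}
Let $(G,o)$ be a finite connected rooted graph.
\begin{enumerate}
\item If $(G',o')$ is indistinguishable from $(G,o)$, then $(G'^\circ,o')\cong(G^\circ,o)$.
\item If $G$ is bipartite, the rooted graphs indistinguishable from $(G,o)$ are, up to isomorphism, exactly those obtained by adding edges between twins of $G$.
\item If every nontrivial automorphism of $(G^\circ,o)$ moves at least five nodes, then every rooted graph indistinguishable from $(G,o)$ is isomorphic to it. For a uniformly random graph on $N$ nodes, this condition holds at every root with probability tending to one. The number five cannot be replaced by four.
\end{enumerate}
\end{teo}

\section{Identifiability analysis}\label{sect:ident}
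We begin by rewriting the dynamics in terms of operators on polynomials. Let $\Pol_n$ be the space of polynomials of degree at most $n$ on $H$. We identify a polynomial with the operator of multiplication by it. Put
\[
U_ef=p_e\,f\circ F_e,\qquad M=\sum_{e}U_e .
\]
A product of the $U_e$, read from left to right, lists updates in chronological order. For nonempty $S\subseteq V$, define
\begin{equation}\label{eq:PS}
T_S=\sum_{k\ge0}\Big(\sum_{e\cap S=\emptyset}U_e\Big)^k,\qquad
P_S=\sum_{e\cap S\neq\emptyset}U_eT_S=I+(M-I)T_S .
\end{equation}
Then $P_S$ is the transition operator of the chain $Z_0,Z_1,\dots$ of the states just before the successive updates that involve $S$. One \emph{step} of this chain consists of one such update, followed by a possibly empty run of updates that avoid $S$. Note that $P_V=M$.

The linear part of $F_e$ is $Q_e=I-\gamma a_ea_e^\top$. It multiplies $a_e$ by $q=1-2\gamma$ and fixes $a_e^\perp$. In particular, $F_e$ is invertible when $\gamma\ne1/2$.

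The first lemma collects facts of a standard kind about iterated random functions; compare~\cite{DF,RFTI}.

\begin{lemma}\label{lem:stat}
For every network the following hold.
\begin{enumerate}
\item Every point of $H$ lies in a compact neighborhood of $0$ in $H$ that all the $F_e$ map into itself. The series $T_S$ converges on each $\Pol_n$ and is invertible there.
\item There are $C>0$ and $\lambda<1$ such that two copies of the chain $P_S$, started at $z,\tilde z$ and driven by the same edges, satisfy $\Exp\|Z_j-\tilde Z_j\|\le C\lambda^j\|z-\tilde z\|$.
\item Each $P_S$ has a unique invariant law $\pi$, which does not depend on $S$. This law has compact support and mean $x^\star$. The chain converges in law to $\pi$, and its stationary version is ergodic.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $x(A)=\sum_{u\in A}x_u$ and $\varphi(j)=j(N-j)$, and let
\[
\Omega_c=\{x\in H:\ x(A)\le c\,\varphi(|A|)\text{ for all }A\subseteq V\}.
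\]
These sets are compact neighborhoods of $0$ and exhaust $H$. Let $x\in\Omega_c$ and $|A|=j$. An update along $\{u,v\}$ can change $x(A)$ only if, say, $u\in A$ and $v\notin A$. The new value is then $(1-\gamma)x(A)+\gamma x(A')+\gamma b_{uv}$, where $A'=(A\setminus\{u\})\cup\{v\}$. Both $x(A)$ and $x(A')$ are at most $c\varphi(j)$, and
\[
x(A)+x(A')=x(A\cup\{v\})+x(A\setminus\{u\})\le2c\varphi(j)-2c .
\]
So the new value is at most $c\varphi(j)-2c\min\{\gamma,1-\gamma\}+\gamma b_{uv}$, and $\Omega_c$ is invariant for large $c$. In the supremum norm over $\Omega_c$ we have $\|U_e\|\le p_e$. Hence $T_S$ converges, with inverse $I-\sum_{e\cap S=\emptyset}U_e$.

Next, $\|Q_ez\|^2=\|z\|^2-2\gamma(1-\gamma)(a_e^\top z)^2$. Since $G$ is connected, a product in which every $Q_e$ occurs is a strict contraction of $H$. A block of $|E|$ steps contains every edge with positive probability, and disjoint blocks are independent. This proves the second claim.

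The chain $M$ has an invariant law $\pi$ on the compact set $\Omega_c$. By~\eqref{eq:PS}, $\pi P_S$ has the same moments as $\pi$, so $\pi$ is invariant for $P_S$. The second claim gives uniqueness and convergence, and uniqueness implies ergodicity. The mean $\bar x$ of $\pi$ satisfies the normal equations $\sum_ep_e(b_e-a_e^\top\bar x)a_e=0$, so $\bar x=x^\star$.
\end{proof}

The next lemma shows that values never coincide by accident. Its first step is the maximal-mass argument used for stationary measures of random matrix products~\cite{Fur}.

\begin{lemma}\label{lem:generic}
In a nondegenerate network, $\pi$ gives mass zero to every proper affine subspace of $H$. Moreover, let $X(0)$ have law $\pi$, and let $X(1),X(2),\dots$ be obtained by updates along a random edge sequence independent of $X(0)$. For each fixed $c\in\R$, almost surely, an equality
\[
X_u(k)=X_v(l)+c,\qquad k\le l,
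\]
holds only if $u=v$, $c=0$, and $u$ is not updated between times $k$ and $l$.
\end{lemma}
\begin{proof}
Consider the affine subspaces of positive mass that have the least possible dimension. Distinct ones meet in null sets, so the largest mass among them is attained, and by a finite family. Since $\pi(W)=\sum_ep_e\pi(F_e^{-1}W)$, each $F_e$ permutes this family. Fix a member $W$ and $n\ge1$ such that $F_e^nW=W$ for all $e$. We have
\[
F_e^n(x)-x=\tfrac12(1-q^n)(b_e-a_e^\top x)a_e,\qquad q^n\ne1.
\]
Hence each edge is of one of two kinds. Either $b_e-a_e^\top x$ vanishes on $W$, in which case $a_e$ is orthogonal to the direction space of $W$, or $a_e$ belongs to that direction space. Adjacent edges have $a_e^\top a_f=\pm1$, so they are of the same kind. By connectedness all edges are of the same kind. The first kind would give $r=0$. Therefore $W=H$.

There are countably many finite edge sequences, and each acts as an affine bijection of $H$. So, outside a null set, the stated equality holds only if $x_u=F(x)_v+c$ for all $x\in H$, where $F$ is the composition of the updates between $k$ and $l$. Let $Q$ be the linear part of $F$. The row vector $\delta_u^\top-\delta_v^\top Q$ vanishes on $H$ and on $\1$, so it is zero. The factors of $Q$ are nonnegative matrices with positive diagonals. Thus $Q_{vv}>0$, which forces $u=v$. If an edge $\{u,w\}$ occurred in $F$, we would also have $Q_{uw}>0$, a contradiction. So $u$ is not updated, and $c=0$.
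\end{proof}

From now on we compare two networks, and primes refer to the second. A family of pairs $(A,A')$ of linear operators on polynomials is \emph{compatible} if
\begin{equation}\label{eq:compat}
\pi(A_1\cdots A_n1)=\pi'(A'_1\cdots A'_n1)
\end{equation}
for every finite sequence of its members. Adding the identity, products or linear combinations preserves compatibility. We usually name only the first operator of a pair.

\begin{lemma}[Extrapolation]\label{lem:extra}
Suppose that $D$ and $D'$ map each $\Pol_n$ and each $\Pol'_n$, respectively, bijectively onto itself. If $\pi(AD^kB1)=\pi'(A'D'^kB'1)$ for all $k\ge1$, then the same holds for all integers $k$. In particular, if $D$ belongs to a compatible family, then $D^{-1}$ may be added to it.
\end{lemma}
\begin{proof}
Choose $n$ with $B1\in\Pol_n$ and $B'1\in\Pol'_n$. Apply the Cayley--Hamilton theorem to $D\oplus D'$ on $\Pol_n\oplus\Pol'_n$. As a function of $k\in\mathbb Z$, the difference of the two sides satisfies a linear recurrence whose lowest coefficient is nonzero. It vanishes for $k\geq1$, hence for all $k$. For the last claim, give each occurrence of $D$ in~\eqref{eq:compat} its own exponent, and extend the exponents one at a time.
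\end{proof}

A \emph{view} is a list of distinct nodes $v_1,\dots,v_s$, together with real offsets $c_{v_1},\dots,c_{v_s}$. Its \emph{reading} is $R(x)=(x_{v_i}+c_{v_i})_{i\le s}$. Its \emph{record} is the sequence $R(Z_j)$, where $Z_j$ is the stationary chain $P_S$ with $S=\{v_1,\dots,v_s\}$. The record of the network corresponds to the single node $o$ with offset zero. The following lemma is the main step.

\begin{lemma}[Enlarging a view]\label{lem:enlarge}
Suppose that views in two nondegenerate networks with the same gain have records with the same law. Fix an index $i$, and let $W$ and $W'$ be the sets of neighbors of $v_i$ and $v_i'$ outside the views. Then $|W|=|W'|$. Moreover, $W$ and $W'$ can be appended to the views, with suitable orders and offsets, so that the enlarged records have the same law.
\end{lemma}
\begin{proof}
Write $v=v_i$. Give each $u\in W$ the offset $c_u=c_v+b_{vu}$, and put $\xi_u=x_u+c_u$. Make the corresponding definitions in the second network.

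\emph{Step 1: recognizing a neighbor.}
A step of the record is a \emph{call} if only its $i$th entry changes. By Lemma~\ref{lem:generic}, every update changes both of its endpoints. So, almost surely, the calls are the steps that begin with an edge $\{v,u\}$, $u\in W$. We refer to $u$ as the partner. If a call changes the $i$th entry from $y$ to $y^+$, then by~\eqref{eq:dyn} the values of $\xi_u$ just before and just after the update are
\[
\xi^{\rm found}=y+(y^+-y)/\gamma,\qquad \xi^{\rm left}=\xi^{\rm found}+y-y^+ .
\]
Two calls are \emph{linked} if the value found by the later one equals the value left by the earlier one. This is a property of the record. By Lemma~\ref{lem:generic}, almost surely it holds exactly when the calls have the same partner and this partner is not updated in between.

\emph{Step 2: nested calls.}
Fix $d\ge1$ and positive integers $k_1,\dots,k_d,l_1,\dots,l_d$. Mark a block of consecutive steps with the symbols
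\[
1^{k_1}\,2^{k_2}\cdots d^{k_d}\ \big|\ d^{l_d}\cdots2^{l_2}\,1^{l_1},
\]
where exponents denote repetition. Consider the event that all these steps are calls and that, for each symbol, successive calls with that symbol are linked.

By Step 1, this event has the following description up to a null set. The calls marked $j$ have a common partner $u_j$. The partners $u_1,\dots,u_d$ are distinct. No other update involves $u_j$ between its first and last call. In particular, the event has positive probability if and only if $d\le|W|$. Hence $|W|=|W'|$. If this number is zero we are done. Otherwise, take $d=|W|$ and put $S^+=S\cup W$.

On this event, the values $\xi_{u_1},\dots,\xi_{u_d}$ at the time of the bar can be read from the record: they are the values most recently left. We may therefore weight the event by the value at that time of
\[
f_{\mathbf u}=f(R,\xi_{u_1},\dots,\xi_{u_d}),
\]
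where $f$ is any polynomial. For an ordering $\mathbf u=(u_1,\dots,u_d)$ of $W$, put
\[
T_j=T_{S\cup\{u_1,\dots,u_j\}},\qquad D_j=U_{\{v,u_j\}}T_j .
\]
The hidden updates after a call marked $j$ must avoid $u_1,\dots,u_j$, so this step contributes the factor $D_j$. The exception is the last call marked $j$, after which $u_j$ is free. That step contributes $U_{\{v,u_j\}}T_{j-1}=D_jT_j^{-1}T_{j-1}$. The weighted block is thus represented by the operator
\begin{equation}\label{eq:block}
\sum_{\mathbf u}D_1^{k_1}\cdots D_d^{k_d}\,f_{\mathbf u}\,
\big(D_d^{l_d}T_d^{-1}T_{d-1}\big)\cdots\big(D_1^{l_1}T_1^{-1}T_0\big).
\end{equation}
A concatenation of weighted blocks and unconstrained steps defines the same function of the record in both networks. Hence $P_S$ and all the operators~\eqref{eq:block} form a compatible family.

\emph{Step 3: making no calls.}
Each $D_j$ is bijective on every $\Pol_n$. The recurrence argument of Lemma~\ref{lem:extra} also applies to the finite sum over $\mathbf u$, by taking the product of the characteristic polynomials. In any identity~\eqref{eq:compat} we can therefore extend the exponents, one at a time, to all integers. With all exponents zero, the product in~\eqref{eq:block} telescopes and gives $d!\,\bar fJ$, where
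\[
\bar f=\frac1{d!}\sum_{\mathbf u}f_{\mathbf u},\qquad J=T_{S^+}^{-1}T_S .
\]
So all the operators $\bar fJ$ may be added to the family. Taking $f=1$ adds $J$, and Lemma~\ref{lem:extra} adds $J^{-1}$. Consequently we may add every $\bar f$ and, by~\eqref{eq:PS}, the operator
\[
P_{S^+}=I+(P_S-I)J^{-1}.
\]
It follows that the numbers $\pi(\bar f_0P_{S^+}\bar f_1\cdots P_{S^+}\bar f_n)$ agree in the two networks.

These numbers are the mixed moments of the \emph{shuffled record}: the enlarged record with its last $d$ entries permuted uniformly at random, independently at each time. The shuffled records are bounded, so they have the same law.

\emph{Step 4: undoing the shuffle.}
By Lemma~\ref{lem:generic}, the values $\xi_u$, $u\in W$, are distinct at each time. A value occurs at two successive times exactly when its node is not updated in that step. At most two values change in a step. If at most one changes, the matching between the two times is forced.

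Suppose that two values $\alpha=\xi_u$ and $\beta=\xi_w$ change to $\alpha^+$ and $\beta^+$. The edge is then $\{u,w\}$. With $h_{uw}=\gamma(b_{uw}+c_u-c_w)$, we have
\[
\alpha^+-(1-\gamma)\alpha-\gamma\beta=h_{uw},\qquad
\beta^+-(1-\gamma)\alpha-\gamma\beta=q(\beta-\alpha)-h_{uw}.
\]
Let $\Sigma$ be the finite set of all numbers $h_{uw}$ arising in either network. The first expression belongs to $\Sigma$. Since $q\ne0$, Lemma~\ref{lem:generic} shows that the second almost surely does not. This identifies the successor of $\alpha$.

One measurable rule therefore follows the individual entries through time in both networks. It turns the shuffled record into the enlarged record for a single uniformly random ordering of $W$, independent of the dynamics. So the uniform mixtures, over orderings, of the laws of the enlarged records agree. Each component is stationary and ergodic by Lemma~\ref{lem:stat}, and distinct ergodic laws are mutually singular. Hence some component for $W$ equals some component for $W'$.
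\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The vector $x-x^\star$ follows~\eqref{eq:dyn} with $r$ in place of $b$. Hence equivalent networks have records with the same law.

Conversely, assume that the laws agree. By Lemma~\ref{lem:generic}, $Y_1\ne Y_2$ almost surely. This excludes $r'=0$, for which the record is constant. It also excludes $\gamma'=1/2$, for which an immediate repetition of an edge changes nothing. So $\Net'$ is nondegenerate.

We next identify the gain. We claim that $q$ is the only number $\lambda$ for which
\[
Y_2-Y_1=\lambda(Y_1-Y_0)
\]
has positive probability. An immediate repetition of the first edge gives this equality with $\lambda=q$. For uniqueness, fix the edges of the first two steps. Let $\{o,u\}$ be the first edge and $x$ the state just after its update. Then
\[
q(Y_1-Y_0)=\gamma(b_{ou}+x_u-x_o),\qquad Y_2-Y_1=\gamma(\zeta(x)-x_o),
\]
where the affine function $\zeta$ does not involve $x_o$ and its linear coefficients sum to one. By Lemma~\ref{lem:generic}, positive probability requires $q(\zeta(x)-x_o)=\lambda(b_{ou}+x_u-x_o)$ on all of $H$. Both linear parts vanish at $\1$, so they are equal on $\R^V$. The coefficients of $x_o$ give $\lambda=q$. Therefore $\gamma=\gamma'$.

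Now start from the two roots and apply Lemma~\ref{lem:enlarge} until the first view contains all of $V$. By the same lemma, no node of the second view then has an outside neighbor, so that view contains all of $V'$. In the resulting record, a step changes exactly the entries $i$ and $j$ with probability $p_{v_iv_j}$, understood as zero for a non-edge. Thus $v_i\mapsto v_i'$ is a rooted isomorphism that preserves $p$. In such a step,
\[
R_i^+-(1-\gamma)R_i-\gamma R_j=\gamma(b_{v_iv_j}+c_{v_i}-c_{v_j}).
\]
So $b-b'$ consists of the edge differences of a vector, which gives $r=r'$. Finally, $x_o^\star=\Exp[Y_0]$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
Gaussian characteristic functions do not vanish, so we can cancel the smaller of the two noises. The records are bounded, so the variances must be equal. Hence the thinned records have the same law.

Put $P=P_{\{o\}}$. The states at the retained times form a stationary chain with law $\pi$ and transition operator $P_\varepsilon=\varepsilon P(I-(1-\varepsilon)P)^{-1}$. Thus $x_o$ and $P_\varepsilon$ form a compatible family. The operator
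\[
D=\varepsilon I+(1-\varepsilon)P_\varepsilon=\varepsilon(I-(1-\varepsilon)P)^{-1}
\]
is bijective on each $\Pol_n$. By Lemma~\ref{lem:extra}, we may add $P=P_\varepsilon D^{-1}$ to the family. The full records then have the same moments, hence the same law, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Moment analysis and estimation}\label{sect:moments}
With $P=P_{\{o\}}$, the moments of the record are
\begin{equation}\label{eq:mom}
\Exp[Y_0^{n_0}\cdots Y_j^{n_j}]=\pi(x_o^{n_0}Px_o^{n_1}\cdots Px_o^{n_j}),
\qquad \pi(f)=\lim_{k\to\infty}(M^kf)(0).
\end{equation}
We prove finiteness of $m(N)$ with the Hilbert basis theorem, following an idea of Belkin and Sinha~\cite{BS}. For the lower bound we use the following result, which was applied in a similar spirit to spectra of symmetric powers of graphs in~\cite{AIP,BP}.

\begin{lemma}[Cai, F\"urer and Immerman~\cite{CFI}; see also~\cite{Gro}]\label{lem:CFI}
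There is a constant $C$ such that, for every $k\ge1$, two non-isomorphic graphs $\Gamma,\Gamma'$ with at most $Ck$ nodes satisfy the same sentences of first-order logic with counting quantifiers and $k$ variables.
\end{lemma}

We use this result as follows. Color each tuple of at most $k$ nodes of $\Gamma$, or of $\Gamma'$, by its length and by the formulas of this logic that it satisfies. The two empty tuples have the same color, and:
\begin{itemize}
\item[(a)] the color of a tuple determines the equalities and adjacencies among its entries, and the colors of its subtuples;
\item[(b)] the color of a tuple of length less than $k$ determines how many of its one-entry extensions have each color.
\end{itemize}
Property (b) holds because finitely many colors occur, so each is singled out among them by one formula.

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
\emph{Finiteness.} Fix a rooted graph. On $\Pol_n$, the matrix of $U_e$ is polynomial in $(p,b,\gamma)$, and $T_{\{o\}}$ is the inverse of such a matrix. Define $Ag=g-Mg+g(0)$, so that $\pi(Ag)=g(0)$. If $Ag=0$, then $g(0)=0$ and $Mg=g$. By Lemma~\ref{lem:stat}, $g$ is then constant, hence zero. So $A$ is invertible on $\Pol_n$, and $\pi(f)=(A^{-1}f)(0)$.

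Every moment~\eqref{eq:mom} is therefore a rational function of $(p,b,\gamma)$, with a denominator that vanishes at no network. For two fixed rooted graphs, equality of one moment is a polynomial equation in the two sets of parameters. By the Hilbert basis theorem, finitely many of these equations imply all the others. They then imply equality of the laws, and hence equivalence by Theorem~\ref{thm:main}. There are finitely many pairs of rooted graphs with at most $N$ nodes, so $m(N)<\infty$.

\emph{Lower bound.} Take $\Gamma,\Gamma'$ from Lemma~\ref{lem:CFI}, with $k\geq4$. Form $G$ from $\Gamma$ by adding a triangle on new nodes $o,o_1,o_2$ and joining $o$ to every node of $\Gamma$. Let $p$ be uniform. Let $b$ equal $1$ around the oriented triangle and $0$ elsewhere, so that $r\ne0$. Form $G'$ from $\Gamma'$ in the same way, and use the same gain. The root is the only node adjacent to all others, so $G$ and $G'$ are not isomorphic. They have the same number of edges.

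Introduce a symbol $*$ with $x_*=1$. Color a tuple over $V\cup\{*\}$ by the positions of $o,o_1,o_2,*$ in it, together with the color of the remaining subtuple. Properties (a) and (b) persist. Call polynomials on $\R^V$ and $\R^{V'}$ \emph{matched of order $j$} if both can be written as
\[
\sum_{\mathbf u}\chi(\mathbf u)\,x_{u_1}\cdots x_{u_j}
\]
with the same function $\chi$ of the color of $\mathbf u$. Matched pairs of order $j$ form a finite-dimensional vector space. Their two members have the same value at $0$. Multiplication by $x_o$ turns them into matched pairs of order $j+1$.

Write $x_u\circ F_{\{s,t\}}=\sum_wg(u,w,s,t)x_w$. The coefficient $g$ depends only on the equalities among its arguments and on the positions of the four special symbols. Applying $M$ replaces $\chi$ by
\[
\chi^+(\mathbf w)=\frac1{2|E|}\sum_{\mathbf u}\ \sum_{(s,t):\,\{s,t\}\in E}\chi(\mathbf u)\prod_{i=1}^jg(u_i,w_i,s,t).
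\]
If $2j+2\le k$, each summand is determined by the color of $(\mathbf w,\mathbf u,s,t)$, by (a). By (b), $\chi^+(\mathbf w)$ is then the same function of the color of $\mathbf w$ in both graphs. So $M$ preserves matched pairs of order $j$. The same argument applies to the partial sums of the $U_e$ over the edges that contain $o$, or that avoid $o$.

The series $T_{\{o\}}$ also converges for polynomials on $\R^V$, because $\Omega_c+[-1,1]\1$ is invariant and has nonempty interior. Hence $P$ preserves matched pairs of order $j$. By~\eqref{eq:mom}, the two records have the same moments of every order $j\le(k-2)/2$. The graphs have at most $Ck+3$ nodes, and $m(N)$ is nondecreasing, so the bound follows.
\end{proof}

The estimator of Corollary~\ref{cor:run} searches an increasing sequence of compact parameter sets, a device used for hypothesis testing in~\cite{DP}.

\begin{proof}[Proof of Corollary~\ref{cor:run}]
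Choose functions $\phi_i:\R^i\to[-1,1]$, each $1$-Lipschitz in the maximum norm, whose expectations determine the law of a real random sequence. Suitably listed and scaled sines and cosines of rational linear forms will do. For a network $\mathcal M$ and for $i\le n$, put
\[
\mu_i(\mathcal M)=\Exp_{\mathcal M}\,\phi_i(Y_1,\dots,Y_i),\qquad
\hat\mu_i=\frac1n\sum_{j=1}^n\phi_i(y_j,\dots,y_{j+i-1}).
\]
On a fixed rooted graph, the moments are continuous in the parameters by the previous proof. Since they determine the law, each $\mu_i$ is continuous.

Let $\Net$ be the true network. Reveal the states of the chain $P_{\{o\}}$ one at a time. By Lemma~\ref{lem:stat}, the resulting martingale for $n\hat\mu_i$ has at most $2n$ increments, each $O(i)$. Its mean differs from $n\mu_i(\Net)$ by $O(i)$. The constants depend only on $\Net$. Azuma's inequality bounds the probability of a deviation $in^{3/5}$ by $2\exp(-cn^{1/5})$. By the Borel--Cantelli lemma, almost surely
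\[
\max_{i\le n}\ |\hat\mu_i-\mu_i(\Net)|/i=O(n^{-2/5}).
\]
Errors of size $j^{-1/2}$ in the data change $\hat\mu_i$ by at most $2n^{-1/2}$, so they do not affect this bound. Consequently the functions
\[
\Delta_n(\mathcal M)=\sum_{i\le n}2^{-i}|\hat\mu_i-\mu_i(\mathcal M)|,\qquad
\Delta(\mathcal M)=\sum_{i\ge1}2^{-i}|\mu_i(\Net)-\mu_i(\mathcal M)|
\]
differ by $O(n^{-2/5})$, uniformly in $\mathcal M$. By Theorem~\ref{thm:main}, the continuous function $\Delta$ vanishes exactly at the networks equivalent to $\Net$.

Let $\Theta_\ell$ consist of the networks on node sets $\{1,\dots,N\}$, $N\le\ell$, such that $p_e\ge1/\ell$, $\|b\|_\infty\le\ell$, $\|r\|_\infty\ge1/\ell$, and $\gamma$ is at distance at least $1/\ell$ from $\{0,\frac12,1\}$. This is a finite disjoint union of compact sets, one for each rooted graph. Fix a dense sequence in each nonempty $\Theta_\ell$. The estimator takes the least $\ell$ for which some term of that sequence has $\Delta_n<n^{-1/3}$, and returns the first such term. If there is no such $\ell$, it returns a fixed network.

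Let $\ell_0$ be the least index for which $\Theta_{\ell_0}$ contains a zero of $\Delta$. On the earlier sets, $\Delta$ is bounded away from zero. So for large $n$ the estimator uses $\ell_0$, and the value of $\Delta$ at its output tends to zero. By compactness, the output approaches the set of networks in $\Theta_{\ell_0}$ equivalent to $\Net$. This proves the claim.
\end{proof}

\section{Analysis of the unit gain}\label{sect:swap}
At $\gamma=1$, Lemma~\ref{lem:generic} fails, because a label can leave a node and return unchanged. However, an exchange can now be undone by repeating it.

\begin{proof}[Proof of Theorem~\ref{thm:swap}]
Indistinguishable graphs show the same set of labels, so they have the same $N$. A state is a bijection $\sigma:V\to\{1,\dots,N\}$. For a transposition $\tau=(a\,b)$ of labels, let $\omega_\tau(\sigma)=\omega_{ab}(\sigma)$ indicate that $a$ and $b$ occupy adjacent nodes. The generator is
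\[
\Gen f(\sigma)=\sum_\tau\omega_\tau(\sigma)\big(f(\tau\sigma)-f(\sigma)\big).
\]
We use compatibility as in~\eqref{eq:compat}, now for operators on functions of $\sigma$ and with $\pi$ uniform. Let $\beta_a^j$ indicate that label $a$ is within distance $j$ of the root. Differentiating the finite-dimensional laws of the observed process with respect to the time increments, at zero, shows that $\Gen$ and the $\beta^0_a$ form a compatible family.

\emph{Part 1.} Suppose that all the $\beta_a^j$ have been added to the family, and put $I_{ab}=\beta_a^j(1-\beta_b^j)$ for $a\ne b$. The only transposition that takes $a$ out of the ball and $b$ into it is $(a\,b)$. Hence, as operators,
\[
I_{ab}\,\Gen\,I_{ba}\,\Gen\,I_{ab}=I_{ab}\,\omega_{ab}.
\]
So the functions $I_{ab}\omega_{ab}$ may be added. We may then add the $\beta_b^{j+1}$, since
\[
1-\beta_b^{j+1}=(1-\beta_b^j)\prod_{a\ne b}(1-I_{ab}\omega_{ab}).
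\]
By induction on $j$, we obtain the indicators of all edges of the labeled rooted graph $\sigma(G^\circ)$. We therefore obtain the indicator $E_K$ of the event $\sigma(G^\circ)=K$, for every labeled rooted graph $K$. These indicators have the same means in the two graphs, which proves the claim.

\emph{Part 2.} The number $\sum_K\pi(E_K\Gen(1-E_K))$ is the same in the two graphs. It counts the edges whose transposition is not an automorphism of $(G^\circ,o)$. Every edge of $G^\circ$ is counted, because automorphisms preserve the distance from $o$.

If $G$ is bipartite, then $G=G^\circ\cong G'^\circ$. So no edge of $G'$ outside $G'^\circ$ is counted, and each such edge joins twins of $G'^\circ$.

Conversely, add any edges between twins of $G$. The new exchanges do not change the labeled rooted graph $\sigma(G)$. In both processes, $\sigma(G)$ is therefore a Markov chain with the same initial law, which jumps from $K$ to $\tau K$ at rate one for each edge $\tau$ of $K$. The label at the root is a function of this chain.

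\emph{Part 3.} Let $K$ be a labeled copy of $(G^\circ,o)$. A product of two transpositions moves at most four labels. By the assumption, $K$ and the graphs $\tau K$ are thus all distinct. It follows that
\[
E_K\,\Gen\,E_{\tau K}\,\Gen\,E_K=E_K\,\omega_\tau .
\]
By Part 1, this identity holds in both graphs. Summing over $K$ adds every $\omega_\tau$ to the family. So the labeled rooted graphs $\sigma(G)$ and $\sigma'(G')$ have the same law, and $(G,o)\cong(G',o')$.

A uniformly random graph has diameter two with probability tending to one. Fix distinct nodes $o,u,v$. Each other node is, independently and with probability $1/4$, a neighbor of $o$ that is adjacent to exactly one of $u,v$. The same holds for non-neighbors of $o$. By a union bound, with probability tending to one there are at least five nodes of each kind for every triple. A nontrivial automorphism of $(G^\circ,o)$ sends some $u$ to some $v\ne u$ in the same distance class. It must move every node of the other non-root class that is adjacent to exactly one of them. So it moves at least five nodes.

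Finally, take the path $w_1,u_1,o,u_2,w_2$. Adding the edge $\{w_1,w_2\}$ gives the five-cycle. Adding $\{u_1,u_2\}$ instead gives a triangle with two pendant edges. In both cases $G^\circ$ is the path, whose only nontrivial rooted automorphism is $(u_1\,u_2)(w_1\,w_2)$. The two added exchanges therefore have the same effect on the labeled rooted path. This labeled path is a Markov chain with the same rates and initial law in the two graphs, so the graphs are indistinguishable.
\end{proof}

\section{Concluding remarks}
For inconsistent measurements and a gain in $(0,1)$ other than $1/2$, the oscillations at one sensor determine the graph, the activation probabilities and the residuals. Several questions remain open. Our proof does not cover $\gamma=1/2$, where the updates are projections and both Lemma~\ref{lem:generic} and the extrapolation step fail. We do not know whether Theorem~\ref{thm:main} holds there. We have no explicit upper bound on $m(N)$, and no bound on the number of samples or the computation that the estimator needs. At $\gamma=1$, the exact indistinguishability classes remain to be found for non-bipartite graphs outside the scope of the third part of Theorem~\ref{thm:swap}.

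\end{document}
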